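# ONE FLOW SUFFICES: A SHORT PROOF OF THE GUARANTEES FOR MULTI-DRAFT SEQUENCE-LEVEL VERIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MDSeq is a recent verification algorithm for speculative decoding with $K$ independent drafts. It preserves the target distribution and, under an assumption on depth-level acceptance, attains a $1-(1-1/K)^K$ fraction of the optimal expected acceptance length. We give a short, self-contained proof of both guarantees at full strength. When its tests are read from the longest prefix to the shortest, MDSeq is a random walk that follows one explicit flow. A single conservation check gives both the output law and the acceptance law, and the approximation factor follows from two one-line cases. The proof also shows that the assumption is unnecessary when one draft has acceptance probability at most $1/K$. An example shows that it cannot be dropped in general.

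## 1 INTRODUCTION

Large language models generate one token per forward pass, which makes inference slow. Speculative decoding (SD) (Chen et al., 2023; Leviathan et al., 2023) reduces this cost by letting a small model propose tokens that the large model checks in parallel. More tokens can be accepted by proposing several drafts (Sun et al., 2023), or by testing whole prefixes in place of single tokens (Sun et al., 2024b).

MDSeq (Anonymous, 2027) combines these two ideas and comes with guarantees of validity and near-optimality. Its original analysis is, to our knowledge, the only one available. That analysis treats one draft by backward induction, passes to $K$ drafts in a second lemma, and treats the output by a separate forward induction. A chain of four inequalities then gives the approximation factor.

We observe that the three probabilistic steps express a single fact, the conservation of a flow. Our contributions are the following:

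- **One argument for validity and acceptance.** Every random choice in the first $L$ positions follows the same rule: take an edge with probability proportional to its flow. Both laws can be read from the flow (Theorem 1).
- **A two-case proof of near-optimality.** Either the verifier examines many drafts on average, or it is likely to accept a nonempty prefix. Each case takes one line (Theorem 2).
- **The role of the assumption.** Only the second case uses it. The guarantee is unconditional at division factor $K$, but can fail without the assumption at the factor $\rho^*$ used in the original theorem.

## 2 PRELIMINARY

### 2.1 Speculative Decoding

Fix a context and a finite vocabulary $\mathcal V$. For a word $x$, let $p(x)$ and $q(x)$ be the probabilities that the draft model and the target model begin with $x$. Thus $p(\emptyset)=1$ and $\sum_{a\in\mathcal V}p(xa)=p(x)$, and likewise for $q$. We write $x^-$ for a nonempty word $x$ with its last token removed.

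### 2.2 Flows and Random Walks

Consider a finite directed acyclic graph with a distinguished *source* that has no incoming edges. A *sink* is a vertex with no outgoing edges. A *unit flow* is a function $f\ge0$ on the edges such that the source has outflow 1 and every other non-sink vertex has outflow equal to inflow.

The *proportional walk* starts at the source and repeatedly chooses an outgoing edge with probability proportional to $f$, until it reaches a sink. It uses only edges of positive flow, so it is well defined. We need one standard fact (see Lyons & Peres, 2016, Section 3.1).

**Lemma 1** (Proportional walk). *The proportional walk uses each edge $e$ with probability $f(e)$.*

*Proof.* Take the non-sink vertices in topological order. If the claim holds for the edges into $v$, then $v$ is visited with probability equal to its inflow, or 1 if $v$ is the source. This probability equals the outflow of $v$, so the claim holds for the edges out of $v$. □

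## 3 PROBLEM FORMULATION FOR THE ANALYSIS OF MDSEQ

We use the setting of Anonymous (2027), which concerns one SD iteration. A verifier receives $K$ i.i.d. drafts of length $L$ from $p$. It accepts a prefix of one draft, of length $\tau\in\{0,\dots,L\}$, and extends it to an output $O\in\mathcal V^{L+1}$. The verifier is *valid* if $O\sim q$.

The accepted prefix can begin with $x$ only if some draft does and $O$ does. As observed in that paper, every valid verifier therefore satisfies $\mathbb E[\tau]\le B$, where

$$B=\sum_{i=1}^L\sum_{x\in\mathcal V^i}\min\{1-(1-p(x))^K,\ q(x)\}.$$

To describe MDSeq, fix a *division factor* $\rho\ge1$. For words of length at most $L$, put

$$m(x)=\min\Big\{p(x),\frac{q(x)}\rho\Big\},\qquad s(x)=\begin{cases}\sum_a m(xa),&|x|<L,\\ 0,&|x|=L.\end{cases}$$

Let $\beta_i(\rho)=\sum_{x\in\mathcal V^i}m(x)$ and abbreviate $\beta=\beta_1(\rho)=s(\emptyset)$. With the convention $0^0=1$, define

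$$w_k=(1-\beta)^{k-1},\qquad \lambda=\sum_{k=1}^Kw_k,\qquad\text{so that}\qquad \lambda\beta=1-(1-\beta)^K. \tag{1}$$

**Definition 1** (MDSeq).

1. Examine the drafts in order. Each nonempty prefix $x$ of the current draft passes an independent test with probability
$$h(x)=\frac{m(x)-s(x)}{p(x)-s(x)}. \tag{2}$$
2. Accept the longest passing prefix of the first draft that has one. If no draft has one, accept the empty word.
3. Starting from the accepted word, and while the current word $x$ has length less than $L$, append a token $a$ with probability
$$r(a\mid x)=\frac{q(xa)-\lambda m(xa)}{q(x)-\lambda s(x)}. \tag{3}$$
4. Draw token $L+1$ from $q(\cdot\mid x)$.

This is the procedure of Algorithms 1 and 2 in Anonymous (2027). Eq. 2 covers both of their acceptance rules. Eq. 3 covers both their residual distribution and their distribution modification. A rule with denominator zero may be defined arbitrarily, since the proof shows that it never affects the output.

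If $\beta=0$, the two first-token distributions have disjoint supports. Then every draft is rejected, Eq. 3 samples from $q$, and $B=0$, so both guarantees are immediate. From now on we assume $\beta>0$, a condition that does not depend on $\rho$.

## 4 METHODOLOGY

We first describe the flow and then state the two guarantees that it yields.

### 4.1 MDSeq as a Walk on a Network

To find the longest passing prefix of a draft, we may start from the full draft and delete its last token after each failed test. Since the drafts are independent, we may also draw each one only when it is needed. Steps 1–3 then form a Markov chain with three kinds of states:

- $(k,x)$, for $1\le k\le K$ and $x\neq\emptyset$: prefix $x$ of draft $k$ is about to be tested.
- $(k,\emptyset)$, for $0\le k\le K$: the first $k$ drafts have been rejected.
- $[x]$: testing is over, and the output so far is $x$.

All words have length at most $L$, and we identify $(K,\emptyset)$ with $[\emptyset]$. For $1\le k\le K$ and $x\ne\emptyset$, we assign the following values to the moves.

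**Table 1:** The flow behind MDSeq.

| Move | Edge | Flow |
|---|---|---|
| Draw, for $x\in\mathcal V^L$ | $(k-1,\emptyset)\to(k,x)$ | $w_k\,p(x)$ |
| Reject | $(k,x)\to(k,x^-)$ | $w_k\,(p(x)-m(x))$ |
| Accept | $(k,x)\to[x]$ | $w_k\,(m(x)-s(x))$ |
| Extend | $[x^-]\to[x]$ | $q(x)-\lambda m(x)$ |

The graph is acyclic: drafts are used in order, a draft only shrinks, and the output only grows. Its source is $(0,\emptyset)$, and its sinks are the states $[x]$ with $|x|=L$.

### 4.2 Theoretical Analysis

**Theorem 1** (Validity and acceptance law). *The equation $\rho\beta_1(\rho)=1-(1-\beta_1(\rho))^K$ has a unique solution $\rho^*$. It lies in $[1,K]$, and bisection finds it to accuracy $\delta$ in time $O(|\mathcal V|\log((K-1)/\delta))$. For every $\rho\ge\rho^*$, MDSeq satisfies*

$$O\sim q\qquad\text{and}\qquad P(\tau\ge i)=\lambda\beta_i(\rho)\quad(1\le i\le L).$$

This contains Theorem 2 of Anonymous (2027). The proof is in Appendix B. For near-optimality, that paper makes the following assumption at $\rho=\rho^*$.

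**Assumption 1** (Relative depth-level acceptance at $\rho$). *For $1\le i\le L$,*

$$\frac{\beta_i(\rho)}{\beta_1(\rho)}\ge\frac{\beta_i(K)}{\beta_1(K)}.$$

**Theorem 2** (Near-optimal acceptance length). *Let $\rho^*\le\rho\le K$ and $\gamma=1-(1-1/K)^K$. If Assumption 1 holds at $\rho$, or if $\beta_1(\rho)\le1/K$, then MDSeq satisfies*

$$\mathbb E[\tau]\ \ge\ \gamma\sum_{i=1}^L\sum_{x\in\mathcal V^i}\min\{Kp(x),q(x)\}\ \ge\ \gamma B.$$

Taking $\rho=\rho^*$ under Assumption 1 gives the main result of Anonymous (2027), their Theorem 3. The proof is in Appendix C.

**Remark 1** (Comparison with the original proof). One check of Table 1 replaces Lemmas 5 and 6 of that paper and the induction for its Theorem 2. The only induction left is the generic one in Lemma 1, and no joint probability of a draft and its acceptance length has to be computed. The lower bound uses neither the monotonicity of $(1-(1-z)^K)/(Kz)$ nor a comparison with the performance of MDSeq at a second division factor.

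**Remark 2** (When the assumption is needed). Since $\beta_1(K)\le1/K$, Theorem 2 is unconditional at $\rho=K$. This case is implicit in the original chain of inequalities, though not stated there. Appendix A shows that at $\rho=\rho^*$ the ratio $\mathbb E[\tau]/B$ can approach $1/K$ if no assumption is made.

## 5 RELATED WORK

**Multi-candidate Verification.** The division factor, the equation for $\rho^*$ and the constant $\gamma$ come from SpecTr (Sun et al., 2023), whose selection rule is the case $L=1$. The monotonicity argument that opens Appendix B is also theirs. SpecHub (Sun et al., 2024a) expresses optimal selection between two draft tokens as a maximum-flow problem. Thomas et al. (2026) describe multi-path verification by a linear program. Those formulations optimize over verifiers, whereas our network records the execution of a given one.

**Sequence-level Verification.** For $K=\rho=1$, MDSeq is greedy block verification (Sun et al., 2024b). Scanning a draft backward appears in Traversal (Weng et al., 2025) and in hierarchical speculative decoding (Zhou et al., 2026). The latter explains verification as a balance of excess and deficient mass across branches, and is the closest precursor of our viewpoint. What we add is a single flow that covers all $K$ drafts together with the correction phase.

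**Maximal Agreement Couplings.** Völlering (2016) and Ernst et al. (2019) construct couplings that keep two processes equal for as long as possible. For $K=\rho=1$, the accept flow $m(x)-s(x)$ is the probability that such a coupling, run for $L$ steps, has longest common prefix $x$.

## 6 CONCLUSION

MDSeq is the proportional walk of the flow in Table 1. The flow into the sinks gives validity, and the flow along the accept edges gives the acceptance length. Comparing $\beta$ with $1/K$ then gives near-optimality and shows where the depth-level assumption enters.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A A TOY EXAMPLE WITHOUT ASSUMPTION 1

This example is not used in the proofs. Let $\mathcal V=\{a,b\}$ and $L\ge2$. The target model always emits $a$. The draft model also emits $a$, except at position 2, where it emits $a$ with probability $\varepsilon$ and $b$ otherwise.

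Here $\beta_1(1)=1$, so $\rho^*=1$, and $\lambda=1$ at this factor. Theorem 1 and the definition of $B$ give

$$\mathbb E[\tau]=1+(L-1)\varepsilon,\qquad B=1+(L-1)\big(1-(1-\varepsilon)^K\big).$$

The value $B$ is attained by the valid verifier that accepts the longest all-$a$ prefix among the drafts and continues with $a$'s. Letting $L\to\infty$ and then $\varepsilon\to0$ gives $\mathbb E[\tau]/B\to1/K$, which is less than $\gamma$ for every $K\ge2$.

For instance, $K=L=5$ and $\varepsilon=1/5$ give $\mathbb E[\tau]=1.8$, while $\gamma B>2.48$. On the same instance, the factor $\rho=K$ gives $\mathbb E[\tau]=5\gamma=3.3616$.

## B PROOF OF THEOREM 1

**The threshold.** Let

$$g(\rho)=\rho\beta_1(\rho)+(1-\beta_1(\rho))^K-1=(\rho-\lambda)\beta.$$

Both $\rho\beta_1(\rho)=\sum_a\min\{\rho p(a),q(a)\}$ and $1-\beta_1(\rho)$ are continuous and nondecreasing. Since $\beta>0$, they cannot both be constant on an interval, so $g$ is strictly increasing. From $1\le\lambda\le K$ we get $g(1)\le0\le g(K)$. This gives the unique root $\rho^*$ and the bisection bound, as one evaluation of $g$ costs $O(|\mathcal V|)$. It also gives $\lambda\le\rho$ for every $\rho\ge\rho^*$. Fix such a $\rho$.

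**Table 1 is a unit flow.** A sum of minima is at most the minimum of the sums, so $s\le m\le p$. Also $\lambda m\le\rho m\le q$. Hence all entries are nonnegative.

The source has outflow $w_1=1$. At the other non-sink vertices, summing over the next token where needed gives the following totals, with $p,q,m,s$ evaluated at $x$.

| Vertex | Inflow | Outflow |
|---|---|---|
| $(k,x)$, $x\ne\emptyset$ | $w_k(p-s)$ | $w_k(p-m)+w_k(m-s)$ |
| $(k,\emptyset)$, $0<k<K$ | $w_k(1-\beta)$ | $w_{k+1}$ |
| $(K,\emptyset)=[\emptyset]$ | $w_K(1-\beta)$ | $1-\lambda\beta$ |
| $[x]$, $0<\lvert x\rvert<L$ | $\lambda(m-s)+(q-\lambda m)$ | $q-\lambda s$ |

In the first row, the inflow comes from reject edges if $|x|<L$, and from the draw edge if $|x|=L$, where $s=0$. The two columns agree, by Eq. 1 in the middle rows and by cancellation in the others.

**MDSeq is its proportional walk.** At a vertex with positive outflow, divide each outgoing flow by that outflow. Draw edges get probability $p(x)$, accept edges get $h(x)$, reject edges get $1-h(x)$, and extend edges get the probabilities in Eq. 3. These are the transition probabilities of MDSeq. A denominator in Eq. 2 or Eq. 3 can vanish only at a vertex with zero outflow, which the walk never visits.

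**Reading off the two laws.** For $x\in\mathcal V^L$, Lemma 1 says that the walk ends at $[x]$ with probability equal to the inflow there:

$$\lambda m(x)+\big(q(x)-\lambda m(x)\big)=q(x).$$

The last token is drawn from $q(\cdot\mid x)$, so $O\sim q$.

For $j\ge1$, we have $\tau=j$ exactly when the walk uses an accept edge at a word of length $j$, and it uses at most one accept edge. Setting $\beta_{L+1}(\rho)=0$, Lemma 1 gives

$$P(\tau=j)=\lambda\sum_{x\in\mathcal V^j}\big(m(x)-s(x)\big)=\lambda\big(\beta_j(\rho)-\beta_{j+1}(\rho)\big).$$

Summing over $j\ge i$ yields $P(\tau\ge i)=\lambda\beta_i(\rho)$. □

## C PROOF OF THEOREM 2

Put $A_i=K\beta_i(K)=\sum_{x\in\mathcal V^i}\min\{Kp(x),q(x)\}$, and note that $0<A_1\le1$.

If $\beta\le1/K$, then Eq. 1 and $\rho\le K$ give

$$\lambda\ge\sum_{k=1}^K\Big(1-\frac1K\Big)^{k-1}=\gamma K\qquad\text{and}\qquad\beta_i(\rho)\ge\beta_i(K)=\frac{A_i}K.$$

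If $\beta>1/K$, then Eq. 1 and Assumption 1 give

$$\lambda\beta=1-(1-\beta)^K\ge\gamma\qquad\text{and}\qquad\frac{\beta_i(\rho)}\beta\ge\frac{A_i}{A_1}\ge A_i.$$

In either case, multiplying the two inequalities gives $P(\tau\ge i)=\lambda\beta_i(\rho)\ge\gamma A_i$. Summing over $i$ and using the union bound $1-(1-p(x))^K\le Kp(x)$, we obtain

$$\mathbb E[\tau]\ge\gamma\sum_{i=1}^LA_i\ge\gamma B.\qquad\square$$
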